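\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Reflective Policy Optimization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy reinforcement learning methods are often justified by a lower bound on policy improvement. Reflective Policy Optimization (RPO) rests on such a bound for a surrogate with products of up to $k$ probability ratios. This paper proves that bound by turning the advantage into a nonnegative cost and iterating one Bellman inequality. The proof uses no outside result and no correction terms, and it lowers the remainder from order $\epsilon^2$ to order $\epsilon^{k+1}$, where $\epsilon$ is the distance between the policies. One constant in the printed RPO theorem has a factor $\gamma$ that the original argument does not supply. We show that the statement with this factor is false in general, that the constant without it is optimal, and that the printed statement holds exactly for the reward ranges of length at most $2\gamma R_{\max}$.
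\end{abstract}

\section{Introduction}
On-policy reinforcement learning evaluates a candidate policy with data from the current one. Conservative policy iteration \citep{Kak} and Trust Region Policy Optimization (TRPO) \citep{Sch} do so through a surrogate with one probability ratio, and they bound the resulting error. \citet{Gan} introduced Reflective Policy Optimization (RPO), whose surrogate multiplies the ratios at several points of a trajectory. Their main result, Theorem~4.1, is a policy improvement bound for this surrogate at every depth $k$.

The only earlier proof that we know is theirs. It combines the performance difference lemma, a conditional version of that lemma, and an identity of \citet{Tom} into a recurrence. The recurrence is expanded through $k$ nested expectations. It contains factors $r_t-1$ while the surrogate contains $r_t$, so the expansion produces $k-1$ signed correction terms and a remainder, which must then be estimated. Is this bookkeeping needed?

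It is not. After a constant shift, the advantage becomes a nonnegative cost, and for a nonnegative cost the unwanted part of a ratio can be discarded. Iterating a single inequality then gives the theorem for all $k$ and $\gamma$. The first-order penalty is just the shift, and the remainder comes out smaller than before. The complete argument consists of Appendices~\ref{pf:lemma} and~\ref{pf:main}.

One correction is unavoidable. As printed, the first term of the RPO penalty has an extra factor $\gamma$, and a two-state cliff refutes the statement with that factor. We prove, and strengthen, the inequality that the original argument yields and that \citet{Gan} use in their next proof. We also prove the printed inequality for every reward range on which it is valid.

The ingredients have precedents. Iterating a resolvent equation is the method of \citet{Tang}. \citet{Gur} shift the advantage to one sign in deriving a bound with a Kullback--Leibler penalty. Separating the mass on which two policies agree goes back to \citet{Kak} and \citet{Sch}, and \citet{Lob} combine such a separation with nonnegative rewards to sharpen the simulation lemma. Our contribution is the observation that these devices together give the RPO bound directly.

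\section{Preliminaries}
\subsection{Markov Decision Process}
We use the notation of \citet{Gan}. Let $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a Markov Decision Process (MDP) with bounded rewards, $\gamma\in[0,1)$ and initial distribution $\rho_0$. Put
\[
R_{\max}=\max_{s,a}|R(s,a)|,\qquad \Delta_R=\max_{s,a}R(s,a)-\min_{s,a}R(s,a)\le 2R_{\max}.
\]
A policy $\pi$ has the usual discounted value functions $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and performance $\eta(\pi)=\mathbb E_{s\sim\rho_0}V^\pi(s)$. Its visitation distribution is
\[
\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid\rho_0,\pi),\qquad \rho^\pi(s,a)=\rho^\pi(s)\pi(a|s).
\]
The conditional distribution $\rho^\pi(\cdot|s,a)$ is obtained by replacing $\rho_0$ with $P(\cdot|s,a)$.

Throughout, $\hat\pi$ is the current policy and $\pi$ is a candidate. As the use of ratios requires, $\pi(\cdot|s)$ is absolutely continuous with respect to $\hat\pi(\cdot|s)$. We write
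\[
\epsilon=\|\pi-\hat\pi\|_1=\max_s\sum_a|\pi(a|s)-\hat\pi(a|s)|\le2,\qquad
r_t=\frac{\pi(a_t|s_t)}{\hat\pi(a_t|s_t)},\qquad
\alpha_i=\frac{\gamma^i}{(1-\gamma)^{i+1}}.
\]

\subsection{Matrix Notation}
Functions of the state are columns, distributions are rows, and inequalities are entrywise. Define
\[
P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a),\qquad
N=\sum_{t\ge0}\gamma^tP_{\hat\pi}^t=(I-\gamma P_{\hat\pi})^{-1},\qquad
\bar A(s)=\sum_a\pi(a|s)A^{\hat\pi}(s,a).
\]
The matrix $N$ is nonnegative and has row sums $1/(1-\gamma)$. For continuous spaces, read sums as integrals, maxima as suprema and matrices as kernels acting on bounded measurable functions. The proofs are unchanged.

\section{The Generalized Surrogate Function}
The RPO surrogate of depth $k\ge1$ is $\sum_{i=0}^{k-1}\alpha_i\hat L_i$, where
\begin{equation}\label{eq:L}
\hat L_i=
\underset{\substack{s_0,a_0\sim\rho^{\hat\pi}\\ \cdots\\ s_i,a_i\sim\rho^{\hat\pi}(\cdot|s_{i-1},a_{i-1})}}{\mathbb E}
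\ \prod_{t=0}^{i}r_t\cdot A^{\hat\pi}(s_i,a_i).
\end{equation}
We first restate this definition in matrix form and record the size of $\bar A$.

\begin{lemma}\label{lem}
For a current policy $\hat\pi$, a candidate $\pi$ and every $i\ge0$,
\[
\alpha_i\hat L_i=\rho_0(\gamma NP_\pi)^iN\bar A,
\qquad
\|\bar A\|_\infty\le\frac{\Delta_R\,\epsilon}{2(1-\gamma)}\le\frac{R_{\max}\,\epsilon}{1-\gamma}.
\]
\end{lemma}
See Appendix~\ref{pf:lemma} for the proof. Since $(\gamma NP_\pi)^iN$ is nonnegative with row sums $\alpha_i$, each $\hat L_i$ is an average of values of $\bar A$.

\section{The Reflective Lower Bound}
\begin{theorem}\label{main}
For a current policy $\hat\pi$, a candidate $\pi$, any $k\ge1$ and any $b\ge\|\bar A\|_\infty$,
\begin{equation}\label{eq:strong}
\eta(\pi)-\eta(\hat\pi)\ge\sum_{i=0}^{k-1}\alpha_i\hat L_i-b\sum_{i=1}^{k-1}\alpha_i-2b\,\alpha_k\Big(\frac\epsilon2\Big)^k.
\end{equation}
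In particular, the RPO bound holds:
\begin{equation}\label{eq:rpo}
\eta(\pi)-\eta(\hat\pi)\ge\sum_{i=0}^{k-1}\alpha_i\hat L_i-\hat C_k,
\qquad
\hat C_k=\frac{R_{\max}\,\epsilon}{1-\gamma}\sum_{i=1}^{k-1}\alpha_i+\frac{\gamma^kR_{\max}}{(1-\gamma)^{k+2}}\,\epsilon^2.
\end{equation}
\end{theorem}
See Appendix~\ref{pf:main} for the proof. With $b=R_{\max}\epsilon/(1-\gamma)$, the last term of Eqn.~\eqref{eq:strong} is $(\epsilon/2)^{k-1}$ times the last term of $\hat C_k$.

The proof has a simple reading. Along a trajectory of $\pi$, call a step a departure if its action comes from the excess mass $(\pi-\hat\pi)_+$. The $i$-th surrogate term follows $\hat\pi$ except at $i$ transitions, where it follows $\pi$. It therefore covers all trajectory segments with exactly $i$ departures. It covers other segments too, but overcounting is harmless when we want an upper bound on a nonnegative cost. Only segments with at least $k$ departures are missed, and their weight is $O(\epsilon^k)$.

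We turn to the printed constant. Theorem~4.1 of \citet{Gan} states Eqn.~\eqref{eq:rpo} with the penalty
\begin{equation}\label{eq:printed}
\hat C_k^{\rm printed}=\frac{\gamma R_{\max}\,\epsilon}{1-\gamma}\sum_{i=1}^{k-1}\alpha_i+\frac{\gamma^kR_{\max}}{(1-\gamma)^{k+2}}\,\epsilon^2.
\end{equation}
Their proof subtracts $\sum_{i=1}^{k-1}\alpha_i\hat H_i$ and uses $\hat H_i\le R_{\max}\epsilon/(1-\gamma)$. This gives $\hat C_k$, and the additional $\gamma$ enters only in the concluding display. The proof of their Theorem~4.2 also computes with $\hat C_2$. The two penalties agree if $k=1$ or $\gamma=0$, and the next result settles the other cases.

\begin{proposition}\label{sharp}
Fix $k\ge2$, $\gamma\in(0,1)$, and the smallest and largest reward. The bound with penalty $\hat C_k^{\rm printed}$ holds for all such MDPs and all policies if and only if $\Delta_R\le2\gamma R_{\max}$. For rewards in $\{-1,1\}$ it fails, and the coefficient of $\epsilon$ in $\hat C_k$ cannot be lowered, whatever $o(\epsilon)$ term is added to the penalty.
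\end{proposition}
See Appendix~\ref{pf:sharp} for the proof. For instance, the printed bound is valid when the rewards have one sign and $\gamma\ge1/2$.

\citet{Gan} also compare the solution spaces of different depths. Let $B_k(\pi)$ be the right-hand side of the inequality in Eqn.~\eqref{eq:rpo}, and let $\varPsi_k=\{\pi: B_k(\pi)\ge0,\ \|\pi-\hat\pi\|_1\le1/2\}$. Their Theorem~4.2 asserts that $\varPsi_2\subseteq\varPsi_1$.

\begin{corollary}\label{nested}
If $\gamma\ge1/2$, then $B_{k+1}(\pi)\le B_k(\pi)$ for all $k$ and $\pi$. Hence $\varPsi_1\supseteq\varPsi_2\supseteq\varPsi_3\supseteq\cdots$.
\end{corollary}
See Appendix~\ref{pf:nested} for the proof. Some condition on $\gamma$ is needed, as Section~\ref{ex:sets} shows.

\paragraph{Discussion of TayPO.}
Taylor expansion policy optimization \citep{Tang} iterates an equality with the signed matrix $T=\gamma N(P_\pi-P_{\hat\pi})$. For $D=V^\pi-V^{\hat\pi}$, the Bellman equation $D=\bar A+\gamma P_\pi D$ rearranges to $D=N\bar A+TD$, so
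\[
\eta(\pi)-\eta(\hat\pi)=\sum_{i=0}^{k-1}\rho_0T^iN\bar A+\rho_0T^kD.
\]
Each factor $P_\pi-P_{\hat\pi}$ corresponds to a weight $r_t-1$, and this is the identity in Theorem~3.2 of \citet{Gan}. Their correction terms arise in passing from these weights to $r_t$. We do not use the identity. We iterate an inequality between nonnegative quantities, which permits the replacement at no cost.

\paragraph{Discussion of multi-step ratios.}
\citet{Tom} and \citet{Yoon} also analyze surrogates with several ratios. The former raise the ratios to fractional powers, and the latter use a window of consecutive ratios over a finite horizon. Their bounds concern different surrogates from Eqn.~\eqref{eq:L}, whose ratios are taken at geometrically spaced times.

\section{Examples}
\subsection{A Two-State Cliff}\label{ex:cliff}
This example adapts the tightness construction of \citet{Lob}. The agent starts in state $u$. The action \emph{stay} pays $1$ and remains at $u$. The action \emph{jump} pays $-1$ and leads to an absorbing state $d$, where both actions pay $-1$. At $u$, the policy $\hat\pi$ jumps with probability $\delta\in(0,1)$ and $\pi$ always stays. The policies agree at $d$. Thus $\epsilon=2\delta$. Put
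\[
b=\frac{\epsilon}{1-\gamma},\qquad q=\rho^{\hat\pi}(u)=\frac{1-\gamma}{1-\gamma+\gamma\delta}.
\]
We have $(1-\gamma)\eta(\pi)=1$ and $(1-\gamma)\eta(\hat\pi)=q(1-2\delta)-(1-q)=1-qb$. It follows that $\bar A(u)=1-(1-\gamma)V^{\hat\pi}(u)=qb$, while $\bar A(d)=0$. Each of the $i+1$ state draws in $\hat L_i$ remains at $u$ with probability $q$, so
\[
\eta(\pi)-\eta(\hat\pi)=\alpha_0qb,\qquad \hat L_i=q^{i+2}b.
\]
As $\delta\to0$ we have $q=1-O(\epsilon)$, and therefore
\begin{equation}\label{eq:gap}
\sum_{i=0}^{k-1}\alpha_i\hat L_i-\big(\eta(\pi)-\eta(\hat\pi)\big)=\frac{\epsilon}{1-\gamma}\sum_{i=1}^{k-1}\alpha_i+O(\epsilon^2).
\end{equation}
For a numerical instance, take $\gamma=1/2$, $k=2$ and $\delta=1/99$. The true improvement is $0.08$. To four decimals, Eqn.~\eqref{eq:rpo} gives $0.0752$, Eqn.~\eqref{eq:strong} gives $0.0768$, and the printed bound gives $0.1156$.

\subsection{Solution Spaces at a Small Discount}\label{ex:sets}
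Take the cliff with $\gamma=\delta=1/4$ and add a new initial state $o$. Both actions lead from $o$ to $u$, with reward $0$ for \emph{stay} and $1/4$ for \emph{jump}. The policies act at $o$ as they do at $u$. Then $\epsilon=1/2$, $b=2/3$, $q=12/13$, $\bar A(o)=-1/16$ and $\bar A(u)=8/13$. The distribution $\rho^{\hat\pi}$ gives mass $3/4$ to $o$ and $3/13$ to $u$. Hence
\[
\hat L_0=-\tfrac3{64}+\tfrac{24}{169}\in(0.095,0.096),\qquad
\hat L_1=\big(\tfrac34+\tfrac3{13}\big)\cdot\tfrac{12}{13}\cdot\tfrac8{13}>0.557,
\]
and
\[
(1-\gamma)B_1=\hat L_0-\tfrac19<0,\qquad
(1-\gamma)B_2=\hat L_0+\tfrac13\big(\hat L_1-\tfrac23\big)-\tfrac1{27}>0.02.
\]
Thus $\pi\in\varPsi_2\setminus\varPsi_1$. The printed penalty leaves $B_1$ unchanged and increases $B_2$, so the inclusion fails for it as well.

\section{Conclusive Remarks}
The RPO lower bound follows from the monotonicity of one Bellman recursion, once the advantage has been shifted to a nonnegative cost. The same argument gives the optimal first-order penalty and a remainder of order $\epsilon^{k+1}$. Our corrections concern the exact surrogate and have no bearing on the experiments that \citet{Gan} report for the clipped algorithm.

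\appendix
\section{Proof}

\subsection{Proof of Lemma~\ref{lem}}\label{pf:lemma}
In Eqn.~\eqref{eq:L}, each ratio changes the law of its action from $\hat\pi$ to $\pi$. After this change, $s_0$ has law $(1-\gamma)\rho_0N$, and $s_{t+1}$ is drawn from $s_t$ by the matrix $(1-\gamma)P_\pi N$. Thus $\hat L_i=(1-\gamma)^{i+1}\rho_0N(P_\pi N)^i\bar A$, which is the first claim.

The values of $Q^{\hat\pi}$ lie in an interval of length $\Delta_R/(1-\gamma)$. If $m$ is its midpoint, then
\[
|\bar A(s)|=\Big|\sum_a\big(\pi(a|s)-\hat\pi(a|s)\big)\big(Q^{\hat\pi}(s,a)-m\big)\Big|\le\frac{\Delta_R\,\epsilon}{2(1-\gamma)}.
\]
This is the second claim.\qed

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}
Let $c=b-\bar A$, and let $J=\sum_{t\ge0}\gamma^tP_\pi^tc$ be the discounted cost of $\pi$. Then $0\le c\le2b$ and $0\le J\le2b\alpha_0$. Since $\bar A(s)=\mathbb E_{a\sim\pi}R(s,a)+\gamma P_\pi V^{\hat\pi}(s)-V^{\hat\pi}(s)$, the series $\sum_t\gamma^tP_\pi^t\bar A$ telescopes to $V^\pi-V^{\hat\pi}$. Hence
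\begin{equation}\label{eq:J}
\rho_0J=\alpha_0b-\big(\eta(\pi)-\eta(\hat\pi)\big).
\end{equation}

Let $E(s,s')=\sum_a\big(\pi(a|s)-\hat\pi(a|s)\big)_+P(s'|s,a)$. Its row sums are at most $\epsilon/2$, and $0\le E\le P_\pi\le P_{\hat\pi}+E$. As $J\ge0$,
\[
J=c+\gamma P_\pi J\le c+\gamma P_{\hat\pi}J+\gamma EJ.
\]
Subtract $\gamma P_{\hat\pi}J$ and multiply by $N\ge0$ to get
\[
J\le Nc+\gamma NEJ.
\]
Iterating $k$ times gives
\[
J\le\sum_{i=0}^{k-1}(\gamma NE)^iNc+(\gamma NE)^kJ
\le\sum_{i=0}^{k-1}(\gamma NP_\pi)^iNc+2b\,\alpha_k\Big(\frac\epsilon2\Big)^k.
\]
The last step uses $E\le P_\pi$ and $c\ge0$ in the sum. In the remainder it uses $J\le2b\alpha_0$ and the bound $\frac{\gamma}{1-\gamma}\cdot\frac\epsilon2$ on the row sums of $\gamma NE$.

Now multiply by $\rho_0$. By Lemma~\ref{lem}, the $i$-th summand becomes $\alpha_i(b-\hat L_i)$, and Eqn.~\eqref{eq:J} turns the inequality into Eqn.~\eqref{eq:strong}. For Eqn.~\eqref{eq:rpo}, take $b=R_{\max}\epsilon/(1-\gamma)$ and use $2(\epsilon/2)^k\le\epsilon$.\qed

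\subsection{Proof of Proposition~\ref{sharp}}\label{pf:sharp}
Suppose $\Delta_R\le2\gamma R_{\max}$. By Lemma~\ref{lem}, we may take $b=\gamma R_{\max}\epsilon/(1-\gamma)$ in Eqn.~\eqref{eq:strong}. The resulting penalty is at most $\hat C_k^{\rm printed}$.

Conversely, in Section~\ref{ex:cliff} replace the rewards $-1$ and $1$ by the prescribed smallest and largest rewards. This affine change multiplies advantages and performance differences, and hence Eqn.~\eqref{eq:gap}, by $\Delta_R/2$. Letting $\epsilon\to0$ and comparing with Eqn.~\eqref{eq:printed}, the printed bound forces $\Delta_R/2\le\gamma R_{\max}$. Finally, for rewards $\pm1$, the leading term of Eqn.~\eqref{eq:gap} equals the first term of $\hat C_k$, so no smaller coefficient is possible.\qed

\subsection{Proof of Corollary~\ref{nested}}\label{pf:nested}
With $b=R_{\max}\epsilon/(1-\gamma)$, the definition of $B_k$ gives
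\[
B_{k+1}-B_k=\alpha_k(\hat L_k-b)-b\,\epsilon\,(\alpha_{k+1}-\alpha_k).
\]
Here $\hat L_k\le b$ by Lemma~\ref{lem}, and $\alpha_{k+1}\ge\alpha_k$ because $\gamma\ge1/2$.\qed

\end{document}
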